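# How smooth must the potential be? Sharp thresholds for gaussian on-line learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-line learning by projection of the Gibbs distribution onto a gaussian anneals its own learning rate. We determine how rough the potential can be before this annealing destroys learning. The number of weights is fixed, the inputs are bounded, the noise has a smooth positive density, and the potential has two bounded derivatives outside a bounded interval. Let $\omega(h)$ be the $L^2$ modulus of its second differences, assumed mildly regular. At any positive temperature, the gaussian can concentrate at a nondegenerate minimum of the mean energy if and only if $\int_0^1 h\,dh/(h^2+\omega(h)^2)$ diverges. Hence the cusp $|\lambda|^\gamma$, $0<\gamma\le1$, permits learning exactly when $\gamma\ge 1/2$, error counting fails, and differentiability is neither necessary nor sufficient. For the marginal cusp and a single weight there is a dynamical transition, with error exponent $\min\{1/2,\,T/(T+T_c)\}$ and an explicit $T_c$. At zero temperature and for convex potentials, convergence with the equilibrium annealing law is possible if and only if $V''$ is a function of class $L\log L$. With a piecewise linear convex potential, the zero temperature algorithm halts after finitely many examples, at the wrong weights.

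---

In the Statistical Mechanics of learning the examples define an energy, and Off-line learning (OfL) is described by the corresponding Gibbs distribution. The energy is chosen by the designer, and many natural choices are not smooth. The number of errors has a jump, the perceptron cost has a kink, and some robust costs have cusps. In equilibrium this does little harm. Such singularities may change the rate of convergence, but the estimate still converges [1, 2, 3]. It has also been known since Le Cam [4] that the usual gaussian asymptotics calls for differentiability only in quadratic mean.

On-line learning (OnL) uses each example once and needs an annealed learning rate [5]. Opper [6] and Solla and Winther [7] obtained both the update and its annealing by projecting the Bayes posterior onto a tractable family after every example, a scheme also known as assumed density filtering [8]. Caticha and de Oliveira [9] carried the gaussian projection over to the Gibbs distribution of a general potential, and took its zero temperature limit. Their derivation asks for a differentiable potential instead of a smooth network. They argued that the inverse covariance grows linearly with the number of examples, and they also tried the equations on a potential with a kink.

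The rigorous results we know of for such self-annealed schemes lie well on the smooth side. They cover a truncated stochastic Newton method for logistic regression [10], a variational projection for four times differentiable concave log-likelihoods with growing batches [11], and a warm started one-pass scheme for convex losses with Lipschitz Hessian [12]. Nonsmooth losses are usually handled by prescribing the learning rate from outside, as in averaged stochastic gradient descent [13].

We ask here what the smoothness requirement really is. The equations of [9] make sense for very rough potentials, so the question is whether they learn. We work with a fixed number of weights and smoothly distributed examples. At positive temperature we obtain a necessary and sufficient integral test, for potentials with a regular modulus of smoothness. We then treat convex potentials at zero temperature, where the criterion is different and more demanding. Finally we apply the results to familiar potentials and solve the marginal case for one weight. The statements of failure hold for every initial condition. Success is proved for initial conditions near the minimum.

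An example is a pair $(z,b)\in\mathbb R^N\times\mathbb R$, and its stability in the network $w$ is $\lambda=z\cdot w-b$. For the linear perceptron, $z$ is the input and $b$ the noisy output. For the Boolean perceptron with input $(S_0,S)$ and label $\sigma$, we fix the scale by clamping the weight of $S_0$ to one, so that $z=\sigma S$ and $b=-\sigma S_0$. We assume the following throughout.

**(A1)** The examples are independent and identically distributed, with $0<|z|\le1$. Given $z$, $b$ has a $C^3$ density with $|\partial_b^jp(b|z)|\le K(1+|b|)^{-3}$ for $0\le j\le3$. On each bounded interval $p$ has a positive lower bound, uniform in $z$.

**(A2)** The potential $V(\lambda)$ is Borel and locally bounded. Outside some interval $[-\Lambda,\Lambda]$ it is $C^2$, with $V'$ and $V''$ bounded.

**(A3)** The mean energy $L(w)=\mathbb E\,V(z\cdot w-b)$ has a critical point $w^*$ with positive definite Hessian $J$.

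Derivatives of $L$ can be moved onto $p$, so the first three are bounded however rough $V$ is. Assumption (A3) forces $\mathbb E\,zz^\top$ to be positive definite. If $V$ has finitely many discontinuities, the energy per example tends to $L$ uniformly on bounded sets. The OfL Gibbs distribution on a small ball around $w^*$ then concentrates at $w^*$ at every temperature.

Let $\hat w$ and $C$ be the mean and covariance of the current gaussian, and let $T=1/\beta>0$. For a new example put $t=z\cdot\hat w-b$ and $x=z\cdot Cz$. The algorithm of [9] is

$$
\Delta\hat w=-\ell'\,Cz,\qquad \Delta C=-\ell''\,Cz(Cz)^\top,\qquad 
\ell=\ell_x(t)=-\ln\big\langle \exp[-\beta V(t+\sqrt x\,\xi)]\big\rangle . \tag{1}
$$

Here $\xi$ is a standard gaussian variable, primes on $\ell$ are derivatives in $t$, and $\ell/\beta$ is the effective OnL potential. When $\xi$ is reweighted by the Boltzmann factor in (1), its mean and variance become

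$$
m=-\sqrt x\,\ell',\qquad v=1-x\ell''>0 .
$$

Inverting the rank one update gives

$$
\Delta(C^{-1})=\tau\,zz^\top,\qquad \tau=\frac{\ell''}{v}=\ell''+\frac{x\,\ell''^2}{v}. \tag{2}
$$

The first term of $\tau$ averages to the curvature of the mean energy. The second is never negative, and it counts roughness of either sign as if it were information. All that follows comes from the competition between them.

We write $\hat w_\mu,C_\mu$ for the state after $\mu$ examples, with $C_0$ positive definite. The event that the algorithm learns is

$$
\mathcal L=\{\hat w_\mu\to w^*,\ C_\mu\to0\}.
$$

We say that an event holds *for close starts* if its probability tends to one as $(\hat w_0,C_0)\to(w^*,0)$. The symbols $\lesssim$, $\asymp$, $K$ and $\kappa$ involve positive constants that may depend on $V$, $\beta$, $N$ and the law of the examples.

To measure roughness, let $R=\chi V$, where $\chi$ is smooth, compactly supported and equal to one on $[-\Lambda-2,\Lambda+2]$. With $\|\cdot\|$ the norm of $L^2(\mathbb R)$, put

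$$
\omega(h)=\sup_{|u|\le h}\|R(\cdot+u)-2R+R(\cdot-u)\|,\qquad I=\int_0^1\frac{h\,dh}{h^2+\omega(h)^2}.
$$

Call $V$ *regular* if on $(0,1]$

$$
1+\omega(\sqrt x)^2/x\asymp a(x),
$$

where $a\ge1$ is nonincreasing and $x^{1-\theta}a(x)$ is nondecreasing for some $\theta\in(0,1)$. This holds whenever $\omega(h)\lesssim h$, and whenever $\omega$ is comparable to a positive power of $h$ times a power of its logarithm. For regular potentials $I\asymp\int_0^1dx/(xa(x))$.

**Theorem 1.** *Assume (A1)–(A3), let $T>0$ and let $V$ be regular.*

*(a) If $I=\infty$, then $\mathcal L$ holds for close starts.*

*(b) If $I<\infty$, then $\mathbb P(\mathcal L)=0$ for every initial condition. For close starts the algorithm freezes: $\sum_\mu\operatorname{tr}C_\mu<\infty$, and $\hat w_\mu$ converges to a point other than $w^*$.*

We begin with the effect of one example. Let $\varphi_x$ be the centred gaussian density of variance $x$, let $F=\exp(-\beta R)-1$ and $F_x=F*\varphi_x$, and define

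$$
B(x)=\|F_x''\|^2,\qquad D(x)=1+\|F_x'\|^2=1+\int_x^\infty B(y)\,dy .
$$

Plancherel's theorem gives the last equality and shows that both functions are nonincreasing. Let $\mathbb E_z$ be the average over $b$ at fixed $z$, and let $U_z(u)=\mathbb E_zV(u-b)$.

**Lemma.** *Uniformly in $z$, in $0<x\le1$ and in $\hat w$ in a bounded set:*

*(i) $|m|\lesssim1$ and $v\asymp1$ for all $t$;*

*(ii) $1+\mathbb E_z\ell'^2\asymp D(x)$ and $1+\mathbb E_z\ell''^2\asymp1+B(x)$;*

*(iii) $\mathbb E_z\ell^{(j)}=\beta U_z^{(j)}(z\cdot\hat w)+O(\int_0^xD)$ for $j=1,2$;*

*(iv) if $V$ is regular, then*

$$
1+xB(x)\asymp a(x),\qquad a(x)\lesssim D(x)\lesssim a(x)\ln(2/x),\qquad D(y)\lesssim(x/y)^{1-\theta}D(x)\quad(y\le x),
$$

*and consequently $\int_0^xD\lesssim xD(x)\lesssim x^\theta$.*

*Proof.* By (A2), $|V(t+u)-V(t)|\le K(1+|u|)$. The reweighted density of $\xi$ is therefore within a factor $\exp[K(1+|\xi|)]$ of the gaussian one. This gives (i), and also $|\ell-\beta V|\le K$.

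For (ii), let $r=-\ln(1+F_x)$, which is $\ell$ computed with $R$ in place of $V$. The range $|\sqrt x\,\xi|>1$ contributes $O(x)$ to $m$ and $v$. If $|t|\le\Lambda+1$, then $R=V$ on the remaining range. If $|t|>\Lambda+1$, Taylor's formula gives $m=O(\sqrt x)$ and $v=1+O(x)$ for both potentials. In all cases

$$
\ell'=r'+O(1),\qquad \ell''=r''+O(1).
$$

Outside a fixed interval, $r'$ and $r''$ have gaussian tails and bounded $L^2$ norms. The density of $t$ is bounded above everywhere and below on that interval. So $1+\mathbb E_z(\ell^{(j)})^2\asymp1+\|r^{(j)}\|^2$ for $j=1,2$.

Since $1+F_x\asymp1$, we have $\|r'\|\asymp\|F_x'\|$. For second derivatives, the identity $\int g'^4=-3\int gg'^2g''$ gives $\|g'^2\|\le3\|g\|_\infty\|g''\|$. Hence

$$
\|\Phi(g)''\|\lesssim\|g''\| \tag{3}
$$

whenever $g$ takes values in a fixed compact interval on which $\Phi$ is smooth. Applying this to $\Phi(g)=-\ln(1+g)$ and to its inverse gives $\|r''\|\asymp\|F_x''\|$. This proves (ii).

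For (iii), write $\mathbb E_z\ell^{(j)}=\int\ell_x(t)\,p^{(j)}(z\cdot\hat w-t\,|z)\,dt$. The heat equation gives $\partial_x\ell=(\ell''-\ell'^2)/2$. The $x$ derivative of the integral is therefore

$$
\tfrac12\int\ell'p^{(j+1)}-\tfrac12\int\ell'^2p^{(j)}=O(D(x)).
$$

As $x\to0$, $\ell-\beta V$ tends to zero boundedly and almost everywhere. Integration in $x$ proves (iii).

For (iv), let $\omega_f$ be the modulus $\omega$ computed for a function $f\in L^2$. Plancherel's theorem gives

$$
\omega_f(\sqrt x)^2\asymp\int\min(1,x^2k^4)|\hat f(k)|^2dk\asymp\inf_g\big(\|f-g\|^2+x^2\|g''\|^2\big),
$$

and $g=f*\varphi_x$ attains the infimum up to a constant. This $g$ stays between the bounds of $f$. If $\Phi(0)=0$, testing the infimum for $\Phi(f)$ with $\Phi(g)$ and using (3) shows that $\omega_{\Phi(f)}\lesssim\omega_f$. Thus $\omega_F\asymp\omega$.

The Fourier integral for $F$ is comparable to $\int_0^xyB(y)\,dy$, so

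$$
x+\int_0^xyB(y)\,dy\asymp xa(x).
$$

Monotonicity of $B$ now gives $xB(x)\lesssim a(x)$. The part $y<\varepsilon x$ of the integral is $\lesssim\varepsilon^\theta xa(x)$. For a small fixed $\varepsilon$ it follows that $1+xB(\varepsilon x)\gtrsim a(x)\ge\varepsilon a(\varepsilon x)$. Since $a$ is bounded on $[\varepsilon,1]$, this proves $1+xB\asymp a$. The bounds on $D$ follow from $D(x)\ge1+xB(2x)$ and $D(y)-D(x)\lesssim\int_y^xa(u)\,du/u$. ∎

We turn to the dynamics, for regular $V$. Put

$$
e=\hat w-w^*,\qquad c=\operatorname{tr}C,\qquad q=\operatorname{tr}C^{-1},
$$

and let an overbar denote the average over the next example, given the present state. Whatever the shape of $C$,

$$
|z|^2/q\le x\le c,\qquad |Cz|^2\le cx,\qquad \overline{|Cz|^2}\gtrsim c^2 .
$$

Let $\mathcal N=\{|e|\le\delta,\ c\le\delta^3\}$ with $\delta$ small. The Lemma gives $\overline{\ell''zz^\top}=\beta\nabla^2L+O(c^\theta)$, which is uniformly positive definite in $\mathcal N$. It also shows that one step changes $c$ and $q$ by bounded factors, and that in $\mathcal N$

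$$
|\Delta e|\lesssim\sqrt c,\qquad \overline{\Delta e}=-\beta C\nabla L+O(c^2D(c)),\qquad \overline{|\Delta e|^2}\lesssim c^2D(c), \tag{4}
$$

$$
-\overline{\Delta c}\asymp c^2,\qquad \overline{(\Delta c)^2}\lesssim c^3a(c),\qquad \overline{\Delta q}\lesssim a(1/q). \tag{5}
$$

Here we used $xD(x)\lesssim cD(c)$, $xa(x)\le ca(c)$ and $|z|^2a(|z|^2/q)\le a(1/q)$. If $a$ is unbounded and $\delta$ is small, the inequalities $D(x)\ge D(c)$ and $B(x)\ge B(c)$ give matching lower bounds:

$$
\overline{|\Delta e|^2}\gtrsim c^2D(c),\qquad \overline{(\Delta c)^2}\gtrsim c^3a(c). \tag{6}
$$

Start in $\mathcal N$ and let $\nu$ be the exit time. Up to $\nu$, $c_k$ is a nonnegative supermartingale. We need to know how long it spends at each scale $u$. The concave function $\psi(c)=c/(c+u)$ has $\overline{\Delta\psi}\le0$ throughout $\mathcal N$, and $\overline{\Delta\psi}\le-\kappa ua(u)$ when $u<c\le2u$. For bounded $a$ the latter follows from $\psi'\asymp1/u$ and (5). For unbounded $a$ it follows from (6), because $-\psi''\asymp u^{-2}$ on $[0,Ku]$. Summing over time,

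$$
\mathbb E\,\#\{k<\nu:\ u<c_k\le2u\}\lesssim\frac{\min(1,c_0/u)}{u\,a(u)}. \tag{7}
$$

In particular $c_k\to0$ on $\{\nu=\infty\}$. Summing over dyadic $u$ gives

$$
\mathbb E\sum_{k<\nu}c_k^2D(c_k)\lesssim\sum_u\min(u,c_0)\frac{D(u)}{a(u)}\lesssim c_0\ln^2(1/c_0). \tag{8}
$$

By (4),

$$
\overline{\Delta L}\le-\beta|\nabla L|^2/q+Kc^2D(c).
$$

Up to and including time $\nu$ we have $|e|\le2\delta$, so $L-L(w^*)\asymp|e|^2\asymp|\nabla L|^2$. The maximal inequality, applied to $c$ and to $L-L(w^*)$, yields

$$
\mathbb P(\nu<\infty)\lesssim|e_0|^2+c_0\ln^2(1/c_0). \tag{9}
$$

We shall use the Robbins–Siegmund theorem [14] in the following form. If $X_k,Y_k,Z_k\ge0$ are adapted and $\overline{\Delta X_k}\le Y_k-Z_k$, then almost surely on $\{\sum Y_k<\infty\}$ the sequence $X_k$ has a finite limit and $\sum Z_k<\infty$.

*Proof of Theorem 1(a).* On $\{\nu=\infty\}$, the theorem just quoted shows that $L(\hat w_k)$ converges and that $\sum|\nabla L(\hat w_k)|^2/q_k<\infty$. By (9) it is enough to prove that $\sum1/q_k=\infty$ on this event. Indeed, $\liminf|e_k|=0$ then follows, and the limit of $L$ must be $L(w^*)$.

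The function $H(q)=\int_1^qdy/(ya(1/y))$ is increasing and concave. It is unbounded because $I=\infty$. By (5), $\overline{\Delta H}\lesssim1/q$. If $\sum1/q_k$ were finite, $H(q_k)$ would have a finite limit and $q_k$ would be bounded. That contradicts the finiteness of the sum. ∎

*Proof of Theorem 1(b).* Now $\sum_u1/a(u)<\infty$ over dyadic $u$. So $a$ is unbounded, (6) holds, and (7) gives

$$
\mathbb E\sum_{k<\nu}c_k\lesssim\sum_u\frac{\min(1,c_0/u)}{a(u)}\longrightarrow0\qquad(c_0\to0). \tag{10}
$$

By (4), (8) and (10), $\hat w_k$ converges on $\{\nu=\infty\}$. It remains to prove $\mathbb P(\mathcal L)=0$.

We show that $\mathbb P(\mathcal L)\le1-\eta$, with a fixed $\eta>0$, from every state close enough to $(w^*,0)$. This suffices for any initial condition. On $\mathcal L$ the state approaches $(w^*,0)$, while by Lévy's zero-one law the conditional probability of $\mathcal L$ tends to one. The two steps below follow the pattern of Pemantle's argument for nonconvergence [15]. The relevant length is

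$$
s(c)=\sqrt{cD(c)/a(c)} .
$$

By the Lemma, $s(c)\gtrsim\sqrt c$, $s(c)\to0$ as $c\to0$, and $s(c)\asymp s(c')$ when $c\asymp c'$.

First, the noise pushes $e$ out to this length. Put $s=s(c_0)$, fix $\alpha<1$, and let $n$ be the first time that $|e|\ge\alpha s$ or $|c-c_0|\ge c_0/2$. Before $n$, if $c_0$ is small, (4)–(6) give

$$
\overline{\Delta|e|^2}\ge c_0^2D(c_0)\big[\kappa-K/a(c_0)-Ks\big]\gtrsim c_0^2D(c_0),\qquad 
\overline{\Delta(c-c_0)^2}\lesssim c_0^3a(c_0).
$$

Thus $|e|^2-\kappa_1s^2(c/c_0-1)^2$ has drift $\gtrsim c_0^2D(c_0)$, for some $\kappa_1\in(0,1)$ independent of $\alpha$ and $c_0$.

Let $P=\mathbb P(|e_n|\ge\alpha s)$. If $n=0$, then $P=1$. Otherwise the process is bounded up to time $n$, so $n$ is finite, and $|e_n|\lesssim s$. Optional stopping gives

$$
0\le\alpha^2+KP-\kappa_1(1-P)/4 .
$$

With $\alpha^2=\kappa_1/8$, this bounds $P$ below by a positive constant. Since $c_n\asymp c_0$, with probability bounded below we reach a state, still close to $(w^*,0)$, at which $|e|\ge\alpha's(c)$ for a fixed $\alpha'>0$.

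Second, from such a state $e$ may stay away from zero for ever. Restart the clock there and put $s=s(c_0)$. Let $\zeta_{k+1}=\Delta e_k-\overline{\Delta e_k}$, and let $\hat n_k$ be a unit vector along $e_k+\overline{\Delta e_k}$. By (4),

$$
|e_{k+1}|\ge(1-Kc_k)|e_k|-Kc_k^2D(c_k)+\hat n_k\cdot\zeta_{k+1}.
$$

Set $\Pi_k=\prod_{j<k}(1-Kc_j)^{-1}$ and take a large constant $A$. Stop at the first time $n$ at which the state leaves $\mathcal N$, or $c_n>Ac_0$, or $\Pi_{n+1}>2$. Part (iv) of the Lemma and regularity give

$$
\frac{D(u)}{a(u)}\lesssim\max\Big(\frac u{c_0},\frac{c_0}u\Big)^{1-\theta}\frac{D(c_0)}{a(c_0)} .
$$

Restricting the sum in (8) to $u\le Ac_0$, we obtain $\mathbb E\sum_{k<n}c_k^2D(c_k)\lesssim A^{1-\theta}s^2$. For $k\le n$ we therefore have

$$
\Pi_k|e_k|\ge\alpha's-2K\sum_{j<n}c_j^2D(c_j)+M_k, \tag{11}
$$

where $M$ is a centred martingale, stopped at $n$, with variance $\lesssim A^{1-\theta}s^2$.

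Cantelli's inequality gives $\mathbb P(M_\infty>-\alpha's/2)\gtrsim A^{\theta-1}$. Fix $A$ so large that this lower bound exceeds $3/A$. The probability of stopping because $c>Ac_0$ is at most $1/A$. The probabilities of the other two kinds of stopping tend to zero for close starts, by (9) and (10). By Markov's inequality, so does the probability that the subtracted term in (11) exceeds $\alpha's/4$.

Hence, from a close enough state, with probability at least $1/A$ there is no stopping and $\liminf|e_k|>0$. Combining the two steps gives $\eta$. ∎

Convergence is less than equilibration. The annealing law proposed in [9] reads, in our notation,

$$
\mu C_\mu\to(\beta J)^{-1}. \tag{12}
$$

One also wants the OnL weights to follow the fluctuations of the OfL minimum. For convex potentials that minimum is known [16] to obey the expansion

$$
\hat w_\mu-w^*=\frac1\mu\sum_{k\le\mu}g_k+o(\mu^{-1/2}),\qquad g_k=-J^{-1}V'(z_k\cdot w^*-b_k)\,z_k . \tag{13}
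$$

On-line, one square integrable derivative is enough for both laws, and convexity is not needed.

**Theorem 2.** *Assume (A1)–(A3), let $T>0$, and let $V$ be absolutely continuous with $V'$ locally square integrable. Then $\mathcal L$ holds for close starts. On $\mathcal L$, (12) holds almost surely and (13) holds in probability.*

*Proof.* Here $\omega(h)\lesssim h$, so Theorem 1(a) applies with $a=1$. On $\mathcal L$ the state eventually remains in $\mathcal N$, so by the Markov property we may work on $\mathcal L\cap\{\nu=\infty\}$. Since $\int_0^\infty B=\|F'\|^2$ is finite, $D$ is bounded and $xB(x)\to0$. Equation (2) and the Lemma then give $\overline{\tau zz^\top}\to\beta J$.

The conditional variance of $\tau zz^\top$ is $\lesssim1+\tilde B(1/q)$, where $\tilde B(y)=\mathbb E\,|z|^4B(|z|^2y)$ is nonincreasing and integrable. Let $Q_k=\max(k+1,q_0,\dots,q_k)$. Then

$$
\sum_k\frac{\tilde B(1/q_k)}{Q_k^2}\le\sum_k\frac{\tilde B(1/Q_k)}{Q_k^2}\le2\sum_k\int_0^{1/(k+1)}y\tilde B(y)\,dy\le2\int_0^1\tilde B<\infty .
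$$

By martingale convergence and Kronecker's lemma, $C_\mu^{-1}=\mu\beta J+o(Q_\mu)$. Taking traces and maxima gives $Q_\mu=O(\mu)$, and (12) follows.

Put $y_k=ke_k$. By (4) and (12),

$$
y_{k+1}=y_k+\Gamma_ky_k/k+O(1/k)+g_{k+1}+\tilde g_{k+1},
$$

where the matrices $\Gamma_k$ are adapted and tend to zero, and $\tilde g_{k+1}=(k+1)\zeta_{k+1}-g_{k+1}$ is a martingale difference. Its conditional variance tends to zero. Indeed $\ell_x'\to\beta V'$ locally in $L^2$, $\ell_x'$ is bounded outside a fixed interval, and translations are continuous in $L^2$.

Fix $\varepsilon<1/4$ and condition on the state at a time $k_0$. Stop when the norm of $\Gamma_k$ exceeds $\varepsilon$, or that variance exceeds $\varepsilon^2$, or $kc_k>2\operatorname{tr}(\beta J)^{-1}$. Let $Y_k$ be the root mean square of $y_k$, counted as zero after the stopping time. Then

$$
Y_{k+1}^2\le\big[(1+\varepsilon/k)Y_k+K/k\big]^2+K,
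$$

so $Y_k\lesssim\sqrt k$ for large $k$. Summing the recursion, the stopped value of $y_\mu-\sum_{k\le\mu}g_k$ has root mean square $\lesssim\varepsilon\sqrt\mu$ for large $\mu$. On $\mathcal L$ there is no stopping once $k_0$ is large enough. Since $\varepsilon$ is arbitrary, (13) follows. ∎

We now take the zero temperature equations of [9], obtained by letting $\beta\to\infty$ at fixed $\beta C$. Writing $C$ for this product, they have the form (1) with

$$
\ell_x(t)=\min_\lambda\Big[V(\lambda)+\frac{(\lambda-t)^2}{2x}\Big]. \tag{14}
$$

The minimizer $\lambda_o(t)=t-x\ell'$ is the stability of the example after the update. For convex $V$, $\ell'$ is Lipschitz, so the algorithm is almost surely well defined. If $x=0$, nothing is updated. One might expect the smoothing in (14) to do the same service as the thermal smoothing, but it does not.

**Theorem 3.** *Assume (A1)–(A3), let $V$ be convex, and use the zero temperature algorithm. Read (12) with $\beta=1$.*

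*(a) If $V'$ is absolutely continuous and $\int V''\ln(1+V'')\,d\lambda<\infty$, the conclusions of Theorem 2 hold.*

*(b) If $V'$ is absolutely continuous and this integral diverges, then for every initial condition the probability that $\mathcal L$ and (12) both hold is zero.*

*(c) If $V'$ is not absolutely continuous, then for every initial condition, almost surely on the event that the weights stay bounded, the algorithm halts: $C_\mu=0$ and $\hat w_\mu\ne w^*$ from some finite $\mu$ on. In particular $\mathbb P(\mathcal L)=0$. If $V$ is piecewise linear, halting has probability one.*

*Proof.* The potential is Lipschitz. Hence $|\ell'|\le K$, $0\le V-\ell\lesssim x$, $0\le\ell''\le1/x$ and $\int\ell''dt\le K$. In particular $C$ is nonincreasing.

The map $t\mapsto\lambda_o$ is nondecreasing, with derivative $v$. It inverts $\lambda\mapsto\lambda+xV'(\lambda)$, so it carries Lebesgue measure to $d\lambda+x\,dV'(\lambda)$. Let $\mathcal S\subset[-\Lambda,\Lambda]$ be a Lebesgue null set that carries the singular part of $dV'$, and let $V''$ be the density of the rest. For almost every $t$,

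$$
v=0\ \text{ if }\lambda_o\in\mathcal S,\qquad v=\frac1{1+xV''(\lambda_o)}\ \text{ and }\ \tau=V''(\lambda_o)\ \text{ otherwise}. \tag{15}
$$

Off $\mathcal S$ we have $dt=(1+xV'')\,d\lambda$. The algorithm thus samples the curvature with a bias towards its large values.

(a) Since $|V-\ell|\lesssim x$, part (iii) of the Lemma holds with $\beta=1$ and error $O(x)$. So (4) and the first relation of (5) hold with $D=1$, and (7)–(9) hold with $a=1$. As before, $\mathcal L$ follows on $\{\nu=\infty\}$ once we know that $\sum1/q_k=\infty$.

Put $G(y)=\int V''\,\mathbf 1(V''>y)\,d\lambda$. The probability that the next example has $\tau>1/c$ is

$$
\lesssim\int(1+xV'')\,\mathbf 1(V''>1/c)\,d\lambda\le2c\,G(1/c).
$$

By (7), the expected number of such examples before $\nu$ is $\lesssim\sum_{j\ge0}G(2^j)$, which is finite by hypothesis. We may therefore replace $\tau$ by $\hat\tau=\tau\mathbf 1(\tau\le1/c)$ in the sum that gives $C_\mu^{-1}$, changing only finitely many terms. Because $\ell''dt=V''d\lambda$ and $1/c\le q$,

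$$
|\mathbb E_z\hat\tau-\mathbb E_z\ell''|\lesssim\int V''\min(1,cV'')\,d\lambda,\qquad 
\mathbb E_z\hat\tau^2\lesssim\int V''^2\,\mathbf 1(V''\le q)\,d\lambda .
$$

The first bound shows that $\hat\tau$ has bounded mean, so Fatou's lemma gives $\liminf q_\mu/\mu<\infty$. As $q$ is nondecreasing, $\sum1/q_k=\infty$.

The first bound also tends to zero with $c$, so $\overline{\hat\tau zz^\top}\to J$ on $\mathcal L$. The second gives

$$
\sum_k\frac{\overline{\hat\tau_k^2}}{Q_k^2}\lesssim\int V''^2\sum_{k\ge1}\max(k,V'')^{-2}\,d\lambda\lesssim\int V''d\lambda<\infty .
$$

Finally $\ell'\to V'$ boundedly as $x\to0$. The rest of the proof of Theorem 2 applies unchanged.

(b) Choose $z_0>0$ with $\mathbb P(|z|\ge z_0)>0$. Where $\mathcal L$ and (12) hold, $x\gtrsim|z|^2/k$ at step $k$ for large $k$. By (15), the conditional probability that $\tau>k$ and $|z|\ge z_0$ is then $\gtrsim G(k)/k$. The sum of these terms diverges by hypothesis. The conditional Borel–Cantelli lemma gives $\Delta q_k\ge z_0^2k$ infinitely often, which is incompatible with the convergence of $q_k/k$.

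(c) Constants may now depend on the initial condition and on a bound for the weights. The values of $t$ with $\lambda_o\in\mathcal S$ lie in a bounded interval, and their measure is $x$ times the singular mass of $dV'$. The probability of drawing one is therefore $\gtrsim\overline x\gtrsim c$. Each such example has $v=0$ and lowers the rank of $C$, which can happen at most $N$ times. By the conditional Borel–Cantelli lemma, $\sum c_k<\infty$.

Since $\overline{1-v}=\overline{x\ell''}\lesssim c$, also $\sum(1-v_k)<\infty$. Once the rank has stopped changing, all the $v_k$ are positive, and so is their product. Moreover $c_{k+1}\ge v_kc_k$. This is compatible with $\sum c_k<\infty$ only if the final rank is zero. The example that removed the last rank left $z\cdot\hat w-b\in\mathcal S$. Almost surely no example has $z\cdot w^*-b\in\mathcal S$, so $\hat w\neq w^*$.

If $V$ is piecewise linear, $C$ is constant between losses of rank. Consider such a stretch, starting at $w_1$ with $C\neq0$, and let $C^+$ be the pseudoinverse. Convexity of $\ell$ and $|V-\ell|\le K$ show that $(\hat w-w_1)\cdot C^+(\hat w-w_1)$ has drift at most $-2[L(\hat w)-L(w_1)]+K$. This is below $-1$ outside a bounded set, because $L$ is convex with a strict minimum. An endless stretch would thus visit that set infinitely often. Each visit carries a fixed positive probability of a loss of rank, so every stretch ends. ∎

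The $L\log L$ condition arises from sampling biased by size, as it does in the Kesten–Stigum theorem for branching processes [17].

Let us apply these results. Take first the clamped Boolean perceptron, with $S_0$ gaussian and independent of $S$, with $0<|S|\le1$ and $\mathbb E\,SS^\top$ positive definite, and with gaussian noise added to the teacher's field. Rosenblatt's potential $-\lambda\Theta(-\lambda)$ satisfies our assumptions, and so does its translate, the hinge. At every positive temperature they equilibrate for close starts, by Theorem 2. At zero temperature they halt away from the minimum, by Theorem 3. The error counting potential $\Theta(-\lambda)$ has its nondegenerate minimum at the teacher, but $\omega(h)\asymp h^{1/2}$. By Theorem 1 it fails to learn at every positive temperature, however high.

Differentiability does not protect against failure. Add a small multiple of $\lambda^2\sin(\lambda^{-2})$ to a smooth potential. Its second difference is $\lesssim h^{2/3}$ for $|\lambda|\le h^{1/3}$, and $\lesssim h^2\lambda^{-4}$ beyond. It is of order $h^{2/3}$ on a fixed fraction of the range $|\lambda|\asymp h^{1/3}$. So $\omega(h)\asymp h^{5/6}$, and this everywhere differentiable potential freezes. At zero temperature even a convex $C^1$ potential fails if its derivative is a Cantor staircase.

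Take next the linear perceptron with gaussian output noise and $V=|\lambda|^\gamma$, $0<\gamma\le1$. Scaling gives $\omega(h)\asymp h^{\gamma+1/2}$. For close starts the algorithm equilibrates if $\gamma>1/2$ and freezes if $\gamma<1/2$. The exponent $1/2$ is also the borderline of regular OfL estimation [1, 2], but there it marks only a change in the asymptotic law. At the borderline the two terms of (2) are of the same order, and the temperature decides between them.

**Theorem 4.** *Assume (A1) and (A3), with $N=1$, $V=|\lambda|^{1/2}$ and $T>0$. Put*

$$
T_c=\frac{\mathbb E\,[z^2p(zw^*|z)]}{8J},\qquad \rho=\frac T{T+T_c}.
$$

*Then $\mathcal L$ holds for close starts, and almost surely on $\mathcal L$*

$$
\lim_{\mu\to\infty}\frac{\beta J}{\ln\mu}\sum_{k\le\mu}C_k=\rho,\qquad 
\limsup_{\mu\to\infty}\frac{\ln|\hat w_\mu-w^*|}{\ln\mu}=-\min\Big(\frac12,\rho\Big). \tag{16}
$$

*Proof.* Theorem 1(a) applies with $a=1$, and its proof gives $\sum c_k=\infty$. We again work on $\mathcal L\cap\{\nu=\infty\}$.

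Put $t=\sqrt x\,u$, $\varepsilon=\beta x^{1/4}$ and $f=V*\varphi_1$. Up to a constant factor, the weight that defines $m$ and $v$ is $\exp(-\varepsilon W)$, where

$$
W=|u+\xi|^{1/2}-|u|^{1/2},\qquad |W|\lesssim(1+|\xi|)(1+|u|)^{-1/2}.
$$

Expanding in $\varepsilon$ and integrating by parts in $\xi$,

$$
m=-\varepsilon f'(u)+O\Big(\frac{\varepsilon^2}{1+|u|}\Big),\qquad 
1-v=\varepsilon f''(u)+O\Big(\frac{\varepsilon^2}{1+|u|}\Big). \tag{17}
$$

The Fourier transform of $V$ is $-\sqrt{\pi/2}\,|k|^{-3/2}$, so $\|f''\|^2=\frac14\int|k|\exp(-k^2)\,dk=\frac14$. As the state tends to $(w^*,0)$, it follows that $v\to1$ uniformly and that $x\,\mathbb E_z\ell''^2\to\beta^2p(zw^*|z)/4$.

For one weight, an example multiplies $c$ by $v$. Expanding $\ln v$ to second order gives

$$
\overline{\Delta\ln c}=-c\,[\beta J+\beta^2JT_c+o(1)]=-c\,[\beta J/\rho+o(1)],\qquad \overline{(\Delta\ln c)^2}\lesssim c. \tag{18}
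$$

The martingale law of large numbers now gives $\ln(1/c_\mu)\sim(\beta J/\rho)\sum_{k\le\mu}c_k$.

By (5) and Jensen's inequality, $\mathbb E\,[c_\mu;\mu<\nu]\lesssim1/\mu$, while $q=1/c$ has drift bounded above. The maximal inequality and the Borel–Cantelli lemma along $\mu=2^j$ give $c_\mu=\mu^{-1+o(1)}$. This proves the first part of (16).

Write $L'(\hat w_k)=J_ke_k$, so that $J_k\to J$, and now let $\Pi_\mu=\prod_{k<\mu}(1-\beta J_kc_k)^{-1}=\mu^{\rho+o(1)}$. Since $D(c)\lesssim\ln(1/c)$, (4) shows that the increments of $\Pi_ke_k$ have summable conditional means, and conditional variances at most $k^{2\rho-2+o(1)}$. Therefore $|e_\mu|\le\mu^{-\min(1/2,\rho)+o(1)}$.

For the lower bound put $s=\sqrt{c\ln(1/c)}$ and $y=e/s$. Fix any $\alpha$. While $|y|\le\alpha$, (4) and (18) give $|\overline{\Delta y}|\le K_\alpha c$, and

$$
\Delta y=\pm(1+o(1))\frac{m}{\sqrt{\ln(1/c)}}+O(\alpha|1-v|)
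$$

tends to zero uniformly. On the range $c^{1/4}\le t\le1$, (17) gives $m^2\asymp x/t$ and $|1-v|\lesssim c^{1/4}|m|$. This range alone yields $\overline{(\Delta y)^2}\gtrsim c$ for small $c$.

For large $A$ and small $c$, the function $\cosh(Ay)$ thus has drift $\gtrsim c$ while $|y|\le\alpha$. It is bounded until $y$ leaves this interval, and $\sum c_k=\infty$, so $y$ must leave. Hence $\limsup|y_k|=\infty$. This settles the case $\rho\ge1/2$.

Let $\rho<1/2$. For $|y|\ge1$ the increments of $\ln|e|$ are uniformly small, and (4) gives

$$
\overline{\Delta\ln|e|}=-c\,[\beta J+O(y^{-2})+o(1)],\qquad \overline{(\Delta\ln|e|)^2}\lesssim c/y^2. \tag{19}
$$

Together with (18), this shows that $\ln|y|$ has drift

$$
c\,\Big[\beta J\Big(\frac1{2\rho}-1\Big)+O(y^{-2})+o(1)\Big].
$$

Its increments are small and have second moment $O(c)$. So for a small $\kappa>0$, $|y|^{-\kappa}$ is a supermartingale while $|y|$ is large and the state is near $(w^*,0)$.

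From a value $|y|\ge\alpha_2$, the probability of falling below a large level $\alpha_1$ before leaving that neighbourhood is at most $(\alpha_1/\alpha_2)^\kappa$. Arbitrarily large $\alpha_2$ are reached, so $|y_k|\to\infty$. Then (19) and the martingale law of large numbers give $\ln|e_\mu|\sim-\beta J\sum_{k\le\mu}c_k\sim-\rho\ln\mu$. ∎

For gaussian output noise of unit variance, $T_c=2^{-11/4}/\Gamma(3/4)\approx0.121$. Since $\rho<1$, the annealing law (12) fails for this cusp at every positive temperature. It is classical that a $1/\mu$ learning rate with too small a prefactor gives a slow power law [18]. Here the prefactor is chosen by the algorithm itself, and it becomes too small exactly below $T_c$.

To conclude, within our assumptions the smoothness that the gaussian projection requires is not pointwise differentiability. At positive temperature it is a condition on second differences in mean square, and it does not depend on the temperature. At zero temperature, for convex potentials, it is a condition on the integrability of the curvature. For a singularity $|\lambda|^\gamma$ the threshold moves from $\gamma=1/2$ at positive temperature to $\gamma=1$ at zero temperature, where the kink already fails. In both cases the failure comes from the annealing, which shrinks the covariance before the weights have arrived.

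Some questions remain. We have not decided whether the weights still converge in case (b) of Theorem 3, nor located the transition of Theorem 4 for $N>1$. We have kept $N$ fixed, so our results say nothing about learning curves in which the thermodynamic limit is taken first. Nor do they cover the noiseless limit $\beta\to\infty$ at fixed unscaled $C$, which is the one applied to Rosenblatt's potential in [9]. Finally, the harmful term in (2) is of second order in $\beta$ while the useful one is of first order. This suggests that a rough potential should be heated as the examples accumulate, and it would be interesting to find the slowest heating that prevents freezing.
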